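\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Sublinear Convergence Rate\\ of Multi-Block ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) can diverge on convex problems with $N\geq 3$ blocks. Lin, Ma and Zhang showed that it has an $O(1/t)$ ergodic rate and an $o(1/t)$ non-ergodic rate when all functions but the first are strongly convex and the penalty parameter is below an explicit bound. We give a short proof of this theorem for every $N$, with the same assumptions, parameter range and constants. We split the multiplier update into $N$ steps, one for each block. Each step satisfies the same one-line identity, and these identities telescope. Their sum gives the ergodic rate when applied to the errors of the iterates, and the monotonicity of the residual when applied to their increments. As a by-product, we improve the non-ergodic rate to $o(1/t^2)$.
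\end{abstract}

\section{Introduction}

This paper concerns the separable convex program
\begin{equation}\label{prob}
\min\ \sum_{i=1}^N f_i(x_i)\qquad \text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in\XCal_i,\ i=1,\dots,N,
\end{equation}
with closed convex functions $f_i$, closed convex sets $\XCal_i\subset\br^{n_i}$, matrices $A_i\in\br^{p\times n_i}$ and $b\in\br^p$. For a penalty parameter $\gamma>0$, its augmented Lagrangian is
\[
\LCal_\gamma(x_1,\dots,x_N;\lambda)=\sum_{i=1}^N f_i(x_i)-\Big\langle\lambda,\sum_{i=1}^N A_ix_i-b\Big\rangle+\frac{\gamma}{2}\Big\|\sum_{i=1}^N A_ix_i-b\Big\|^2 .
\]
One iteration of the ADMM \cite{GlM,GaM} is a Gauss--Seidel sweep followed by a multiplier update:
\begin{equation}\label{admm}
\left\{
\begin{aligned}
x_i^{k+1}&\in\argmin_{x_i\in\XCal_i}\ \LCal_\gamma(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_N^k;\lambda^k),\qquad i=1,\dots,N,\\
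\lambda^{k+1}&=\lambda^k-\gamma\Big(\sum_{i=1}^N A_ix_i^{k+1}-b\Big).
\end{aligned}\right.
\end{equation}

For $N=2$, sublinear rates were obtained in \cite{HY1,MS,HY2}. In that case \eqref{admm} is a proximal point method for a symmetric positive semidefinite matrix, and Lu and Yang \cite{LY} used this to prove the ergodic rate in a few lines.

For $N\geq3$, Chen, He, Ye and Yuan \cite{CHYY} showed that \eqref{admm} can diverge. Convergence for small $\gamma$ was proved by Han and Yuan \cite{HanYuan} when every $f_i$ is strongly convex, and by Chen, Shen and You \cite{CSY} when $N=3$, $f_2$ and $f_3$ are strongly convex and $A_1$ is injective. Lin, Ma and Zhang \cite{LMZ} obtained ergodic and non-ergodic rates when $f_2,\dots,f_N$ are strongly convex, for arbitrary matrices $A_i$. They give the proofs for $N=3$ and state the results for general $N$. Versions of their ergodic estimate for $N$ blocks appear in \cite[Lemma 2.2]{LMZlinear} and \cite[Lemma 3.1]{LMZcomplexity}. Later, the number of strongly convex functions was reduced to $N-2$ by Cai, Han and Yuan \cite{CHY} and Li, Sun and Toh \cite{LST} for $N=3$, and by Tao and Yuan \cite{TY} for general $N$. These results impose conditions on the $A_i$ and use other ranges of $\gamma$, so they do not contain the theorem of \cite{LMZ}. The original proof is the simplest earlier proof of that theorem known to us.

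\medskip
{\bf Our contributions.} We give a simpler proof of the full theorem of \cite{LMZ}, for every $N$ (Theorems \ref{thm:erg} and \ref{thm:nonerg}). The original argument rests on three separate estimates. The first bounds the Gauss--Seidel cross terms through a four-point identity. The second shows that a residual $R_k$ is monotone, with a different calculation for each block. The third bounds $R_k$ by the constraint violation after the first block update. In our proof, the first two are substitutions into one algebraic inequality, Lemma \ref{lem:sweep}, and the third is not needed. Neither is the perturbation function used in \cite{LMZ}. The lemma is short because we let the multiplier move after every block, so that each cross term is absorbed by one square. In Section \ref{sec:conclusion} we also show that the same hypotheses give $R_k=o(1/k^2)$, which we have not seen stated for $N\geq3$.

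The potential $V_k$, the weights $a_i$ and the statements of Lemma \ref{lem:erg} and of the two main theorems are due to Lin, Ma and Zhang \cite{LMZ,LMZlinear}. The square summability of the errors is also used in \cite[Lemma 2.4]{LMZlinear}. Deriving a non-ergodic rate from monotonicity and summability is standard \cite{HY2,DLPY,DY}, and for averaged operators both properties are known to come from one inequality. Moving the multiplier after every block is the idea of incremental augmented Lagrangian methods \cite{Bertsekas}. Here it is used only in the analysis.

\medskip
{\bf Organization.} Section \ref{sec:pre} contains the assumptions and the key lemma. Sections \ref{sec:erg} and \ref{sec:nonerg} derive the ergodic and the non-ergodic rate from it. Section \ref{sec:conclusion} concludes with two by-products, on which the main proof does not depend.

\section{Preliminaries}\label{sec:pre}

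We absorb the constraint $x_i\in\XCal_i$ by setting $f_i=+\infty$ outside $\XCal_i$. Write $u=(x_1,\dots,x_N)\in\br^n$ and $f(u)=\sum_i f_i(x_i)$, and let $(u^k,\lambda^k)_{k\geq0}$ be any sequence satisfying \eqref{admm}. The block $x_1^0$ plays no role and may be chosen arbitrarily. The following two assumptions, which are those of \cite{LMZ}, hold throughout.

\begin{assumption}\label{as:kkt}
Problem \eqref{prob} has a primal-dual solution $(u^*,\lambda^*)$, that is, $\sum_iA_ix_i^*=b$ and $A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$. We fix an arbitrary one.
\end{assumption}

\begin{assumption}\label{as:sc}
For $i=2,\dots,N$, the function $f_i$ is strongly convex with parameter $\sigma_i>0$.
\end{assumption}

{\bf Notations.} For a block vector $v=(v_1,\dots,v_N)\in\br^n$, let
\[
Av=\sum_{j=1}^N A_jv_j,\qquad S_iv=\sum_{j>i}A_jv_j,\qquad \|v\|_\sigma^2=\sum_{j=2}^N\sigma_j\|v_j\|^2 .
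\]
In particular $S_N=0$. The error, the increment and the constraint violation are
\[
d^k=u^k-u^*,\qquad \Delta^k=u^k-u^{k-1},\qquad r^k=Au^k-b=Ad^k .
\]

For $k\geq1$, the optimality condition of the subproblem that defines $x_i^k$ is
\begin{equation}\label{y}
A_i^\top y_i^k\in\partial f_i(x_i^k),\qquad\text{where}\quad y_i^k:=\lambda^{k-1}-\gamma(r^k-S_i\Delta^k)=\lambda^k+\gamma S_i\Delta^k .
\end{equation}
Summing the subgradient inequalities at the points $x_i^k$, and then those at the points $x_i^*$, gives for every $u$
\begin{align}
f(u^k)-f(u)+\tfrac12\|u^k-u\|_\sigma^2&\leq\sum_{i=1}^N\ip{y_i^k}{A_i(x_i^k-x_i)},\label{opt}\\
f(u)-f(u^*)-\ip{\lambda^*}{Au-b}&\geq\tfrac12\|u-u^*\|_\sigma^2.\label{kkt}
\end{align}

Let $a_j=\sum_{i=1}^{j-1}(N-i)=(2N-j)(j-1)/2$. Since $a_N-1=(N-2)(N+1)/2$ and $\|A_j\|^2=\lambda_{\max}(A_j^\top A_j)$, the condition on the penalty parameter in \cite{LMZ} is exactly
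\begin{equation}\label{gamma}
\gamma a_j\|A_j\|^2\leq\sigma_j\quad(2\leq j\leq N-1),\qquad \gamma(a_N-1)\|A_N\|^2\leq\sigma_N .
\end{equation}
For $N=3$ it reads $\gamma\leq\sigma_j/(2\|A_j\|^2)$, $j=2,3$. Define
\[
P(v)=\sum_{i=1}^{N-1}\|S_iv\|^2,\qquad Q(v)=\sum_{j=2}^N a_j\|A_jv_j\|^2 .
\]
Under \eqref{gamma} we have
\begin{equation}\label{PQ}
P(v)\ \leq\ Q(v)\ \leq\ \frac1\gamma\|v\|_\sigma^2+\|A_Nv_N\|^2 .
\end{equation}
The first inequality is the sum over $i$ of the Cauchy--Schwarz bounds $\|S_iv\|^2\leq(N-i)\sum_{j>i}\|A_jv_j\|^2$. The second follows from \eqref{gamma} term by term.

The key lemma concerns arbitrary vectors and does not involve the functions $f_i$.

\begin{lemma}\label{lem:sweep}
Assume \eqref{gamma}. Given $v,v^+\in\br^n$ and $\mu\in\br^p$, put $\mu^+=\mu-\gamma Av^+$ and $q_i=\mu^++\gamma S_i(v^+-v)$. Then
\[
2\sum_{i=1}^N\ip{q_i}{A_iv_i^+}+\gamma\|A_1v_1^++S_1v\|^2
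\leq\frac{\|\mu\|^2-\|\mu^+\|^2}{\gamma}+\gamma\big(P(v)-Q(v^+)\big)+\|v^+\|_\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $e_i=A_iv_i^+$ and $s_i=S_iv$. Move the multiplier one block at a time, by setting $z_0=\mu$ and $z_i=z_{i-1}-\gamma e_i$. Then $z_N=\mu^+$ and $q_i=z_i-\gamma s_i$. We have
\begin{equation}\label{identity}
2\ip{q_i}{e_i}+\gamma\|e_i+s_i\|^2=\frac{\|z_{i-1}\|^2-\|z_i\|^2}{\gamma}+\gamma\|s_i\|^2,
\end{equation}
because both sides equal $2\ip{z_i}{e_i}+\gamma\|e_i\|^2+\gamma\|s_i\|^2$. Sum over $i=1,\dots,N$. The right side becomes $(\|\mu\|^2-\|\mu^+\|^2)/\gamma+\gamma P(v)$. On the left, discard all squares except the first and the last. The last is $\gamma\|A_Nv_N^+\|^2$, which is at least $\gamma Q(v^+)-\|v^+\|_\sigma^2$ by \eqref{PQ}.
\end{proof}

\section{Ergodic Convergence Rate of ADMM}\label{sec:erg}

We first apply Lemma \ref{lem:sweep} to the errors. Let
\[
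V_k(\lambda)=\frac{1}{2\gamma}\|\lambda^k-\lambda\|^2+\frac\gamma2P(d^k).
\]

\begin{lemma}\label{lem:erg}
Assume \eqref{gamma}. For all $k\geq0$ and $\lambda\in\br^p$,
\begin{equation}\label{descent}
f(u^{k+1})-f(u^*)-\ip{\lambda}{r^{k+1}}+\frac\gamma2\|A_1d_1^{k+1}+S_1d^k\|^2\leq V_k(\lambda)-V_{k+1}(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Take $(v,v^+,\mu)=(d^k,d^{k+1},\lambda^k-\lambda)$. Then $\mu^+=\lambda^{k+1}-\lambda$ and $q_i=y_i^{k+1}-\lambda$. By \eqref{opt} at index $k+1$ with $u=u^*$,
\[
f(u^{k+1})-f(u^*)-\ip{\lambda}{r^{k+1}}+\tfrac12\|d^{k+1}\|_\sigma^2\leq\sum_{i=1}^N\ip{q_i}{A_id_i^{k+1}} .
\]
Bound the right side by Lemma \ref{lem:sweep}, cancel $\frac12\|d^{k+1}\|_\sigma^2$, and use $Q(d^{k+1})\geq P(d^{k+1})$.
\end{proof}

\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{LMZ}}]\label{thm:erg}
Assume \eqref{gamma}. Let $\bar u^t=\frac1{t+1}\sum_{k=0}^tu^{k+1}$, $\rho=\|\lambda^*\|+1$ and
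\[
C=\frac{\rho^2+\|\lambda^0\|^2}{\gamma}+\frac\gamma2\sum_{i=1}^{N-1}\Big\|\sum_{j=i+1}^NA_j(x_j^0-x_j^*)\Big\|^2 .
\]
Then, for every $t\geq0$,
\begin{equation}\label{ergodic}
0\leq f(\bar u^t)-f(u^*)+\rho\|A\bar u^t-b\|\leq\frac{C}{t+1}.
\end{equation}
Moreover, $\|A\bar u^t-b\|\leq C/(t+1)$ and $|f(\bar u^t)-f(u^*)|\leq\rho C/(t+1)$.
\end{theorem}

\begin{proof}
Average \eqref{descent} over $k=0,\dots,t$ and use the convexity of $f$. For $\|\lambda\|\leq\rho$ this gives
\[
f(\bar u^t)-f(u^*)-\ip{\lambda}{A\bar u^t-b}\leq\frac{V_0(\lambda)}{t+1}\leq\frac{C}{t+1}.
\]
Maximizing over these $\lambda$ gives the upper bound in \eqref{ergodic}. By \eqref{kkt},
\[
f(\bar u^t)-f(u^*)\geq-(\rho-1)\|A\bar u^t-b\|,
\]
so the middle expression in \eqref{ergodic} is at least $\|A\bar u^t-b\|\geq0$. Hence $\|A\bar u^t-b\|\leq C/(t+1)$, and $f(\bar u^t)-f(u^*)$ lies between $-(\rho-1)C/(t+1)$ and $C/(t+1)$.
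\end{proof}

\section{Non-Ergodic Convergence Rate of ADMM}\label{sec:nonerg}

The optimality measure of \cite{LMZ} is, for $k\geq1$,
\[
R_k=\Big\|\sum_{i=1}^NA_ix_i^k-b\Big\|^2+\sum_{i=2}^N\frac{(2N-i)(i-1)}{2}\|A_ix_i^k-A_ix_i^{k-1}\|^2=\|r^k\|^2+Q(\Delta^k).
\]
If $R_k=0$, then $(u^k,\lambda^k)$ is a primal-dual solution by \eqref{y}. To see that $R_k$ is non-increasing, we apply Lemma \ref{lem:sweep} to the increments.

\begin{lemma}\label{lem:mono}
Assume \eqref{gamma}. For all $k\geq1$,
\begin{equation}\label{mono}
\|\Delta^{k+1}\|_\sigma^2+\gamma\|A_1\Delta_1^{k+1}+S_1\Delta^k\|^2\leq\gamma(R_k-R_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Take $(v,v^+,\mu)=(\Delta^k,\Delta^{k+1},-\gamma r^k)$. Then $\mu^+=-\gamma r^{k+1}=\lambda^{k+1}-\lambda^k$ and $q_i=y_i^{k+1}-y_i^k$. Add \eqref{opt} at index $k+1$ with $u=u^k$ to \eqref{opt} at index $k$ with $u=u^{k+1}$:
\[
\|\Delta^{k+1}\|_\sigma^2\leq\sum_{i=1}^N\ip{q_i}{A_i\Delta_i^{k+1}} .
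\]
Multiply by $2$, bound the right side by Lemma \ref{lem:sweep}, and use $P(\Delta^k)\leq Q(\Delta^k)$.
\end{proof}

\begin{theorem}[{\cite[Theorems 4.2 and 4.4]{LMZ}}]\label{thm:nonerg}
Assume \eqref{gamma}. Then $\sum_{k\geq1}R_k<\infty$ and $R_k=o(1/k)$.
\end{theorem}

\begin{proof}
Take $\lambda=\lambda^*$ in \eqref{descent}, use \eqref{kkt}, and sum over $k$:
\begin{equation}\label{summable}
\sum_{k\geq0}\Big(\|d^{k+1}\|_\sigma^2+\gamma\|A_1d_1^{k+1}+S_1d^k\|^2\Big)\leq2V_0(\lambda^*).
\end{equation}
The first term shows that the sequence $(A_id_i^k)_k$ is square summable for each $i\geq2$. The second term then shows the same for $i=1$. Hence $r^k=\sum_iA_id_i^k$ and $A_i\Delta_i^k=A_id_i^k-A_id_i^{k-1}$ are square summable, and so $\sum_kR_k<\infty$. Since $R_k$ is non-increasing by Lemma \ref{lem:mono}, we have $\frac k2R_k\leq\sum_{j>k/2}R_j\to0$.
\end{proof}

This completes the proof of the theorem of Lin, Ma and Zhang.

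\begin{remark}
The two auxiliary statements in Section 4 of \cite{LMZ} also follow, for every $N\geq3$.

(a) In \cite[Lemma 4.1]{LMZ}, $R_k$ is shown to be monotone for $\gamma$ up to twice the bound \eqref{gamma}. In that range Lemma \ref{lem:sweep} holds with $2\sigma_i$ in place of $\sigma_i$. The proof of Lemma \ref{lem:mono} then gives \eqref{mono} without its first term, so $R_{k+1}\leq R_k$.

(b) The non-asymptotic bound mentioned in \cite[Remark 4.3]{LMZ} can be made explicit. Put $h^k=A_1d_1^{k+1}+S_1d^k$. Since $r^{k+1}=h^k+S_1\Delta^{k+1}$,
\[
R_{k+1}\leq2\|h^k\|^2+3Q(\Delta^{k+1})\leq2\|h^k\|^2+6Q(d^{k+1})+6Q(d^k).
\]
Also $\gamma Q(v)\leq\frac32\|v\|_\sigma^2$ by \eqref{gamma}, because $a_N\geq3$. Thus \eqref{summable} gives $kR_{k+1}\leq\sum_{j\geq2}R_j\leq36V_0(\lambda^*)/\gamma$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Both sublinear rates of the multi-block ADMM come from the identity \eqref{identity}, summed along one sweep. We close with two by-products.

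The first concerns two blocks. Sections \ref{sec:pre} and \ref{sec:erg} use only $N\geq2$ and $\sigma_i\geq0$. For $N=2$ we have $a_N=1$, so \eqref{gamma} holds for every $\gamma>0$ with $\sigma_2=0$. Theorem \ref{thm:erg} therefore contains the $O(1/t)$ rate of the two-block ADMM without strong convexity, which is proved separately in \cite[Section 5]{LMZ}.

The second uses the left side of \eqref{mono}, which we have so far discarded. For $N=2$ and small $\gamma$, rates of the following kind are due to Davis and Yin \cite{DY}, whose weighted summation argument \cite[Fact 1.1]{DY} we adapt.

\begin{theorem}\label{thm:fast}
Assume \eqref{gamma}. Then $\sum_{k\geq1}kR_k<\infty$ and $R_k=o(1/k^2)$. Moreover, the last iterate satisfies $\|Au^k-b\|=o(1/k)$ and $|f(u^k)-f(u^*)|=o(1/k)$.
\end{theorem}

\begin{proof}
By \eqref{descent} and \eqref{kkt}, $V_k(\lambda^*)$ is non-increasing, so $\lambda^k$ is bounded. The sequences $A_id_i^k$ are bounded by \eqref{summable}. From \eqref{kkt} and \eqref{opt},
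\[
\ip{\lambda^*}{r^k}\leq f(u^k)-f(u^*)\leq\ip{\lambda^k}{r^k}+\gamma\sum_i\ip{S_i\Delta^k}{A_id_i^k}.
\]
Since $\|r^k\|^2+P(\Delta^k)\leq R_k$, it follows that $|f(u^k)-f(u^*)|=O(\sqrt{R_k})$. Monotonicity gives $\frac{k^2}{4}R_k\leq\sum_{j>k/2}jR_j$. So it suffices to prove $\sum_kkR_k<\infty$.

Multiply \eqref{mono} by $k$ and sum, using $\sum_kk(R_k-R_{k+1})\leq\sum_kR_k<\infty$. As in the proof of Theorem \ref{thm:nonerg}, the sequence $\sqrt k\,A_i\Delta_i^k$ is square summable, first for $i\geq2$ and then for $i=1$. Hence
\[
\sum_kkQ(\Delta^k)<\infty\quad\text{and}\quad\sum_kk\varepsilon_k<\infty,\qquad\text{where }\ \varepsilon_k:=\gamma\sum_i\big|\ip{S_i\Delta^k}{A_i\Delta_i^{k+1}}\big| .
\]

It remains to treat $r^k$. Let $G_k=f(u^*)-f(u^k)+\ip{\lambda^k}{r^k}$, so that $G_k=O(\sqrt{R_k})\to0$. Inequality \eqref{opt} with $u=u^{k+1}$ gives $f(u^k)-f(u^{k+1})\leq\ip{\lambda^k}{r^k-r^{k+1}}+\varepsilon_k$. Since $\lambda^k=\lambda^{k+1}+\gamma r^{k+1}$, this is
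\[
\gamma\|r^{k+1}\|^2-\varepsilon_k\leq G_k-G_{k+1}.
\]
Sum over $k\geq m$, where $m\geq1$, and use \eqref{kkt} and $\lambda^{m-1}=\lambda^m+\gamma r^m$:
\[
\sum_{k\geq m}\big(\gamma\|r^{k+1}\|^2-\varepsilon_k\big)\leq G_m\leq\ip{\lambda^m-\lambda^*}{r^m}\leq\frac{\|\lambda^{m-1}-\lambda^*\|^2-\|\lambda^m-\lambda^*\|^2}{2\gamma}.
\]
Finally, summing over $m\geq1$ yields
\[
\gamma\sum_{k\geq1}k\|r^{k+1}\|^2\leq\frac{\|\lambda^0-\lambda^*\|^2}{2\gamma}+\sum_{k\geq1}k\varepsilon_k<\infty.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bertsekas} D. P. Bertsekas. Incremental aggregated proximal and augmented Lagrangian algorithms. arXiv:1509.09257, 2015.

\bibitem{CHY} X. Cai, D. Han and X. Yuan. On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function. \emph{Comput. Optim. Appl.}, 66:39--73, 2017.

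\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.}, 155:57--79, 2016.

\bibitem{CSY} C. Chen, Y. Shen and Y. You. On the convergence analysis of the alternating direction method of multipliers with three blocks. \emph{Abstr. Appl. Anal.}, Article 183961, 2013.

\bibitem{DY} D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.}, 42:783--805, 2017. Numbering as in arXiv:1407.5210.

\bibitem{DLPY} W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. \emph{J. Sci. Comput.}, 71:712--736, 2017.

\bibitem{GaM} D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. \emph{Comput. Math. Appl.}, 2:17--40, 1976.

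\bibitem{GlM} R. Glowinski and A. Marrocco. Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. \emph{RAIRO Anal. Num\'er.}, 9:41--76, 1975.

\bibitem{HanYuan} D. Han and X. Yuan. A note on the alternating direction method of multipliers. \emph{J. Optim. Theory Appl.}, 155:227--238, 2012.

\bibitem{HY1} B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50:700--709, 2012.

\bibitem{HY2} B. He and X. Yuan. On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numer. Math.}, 130:567--577, 2015.

\bibitem{LST} M. Li, D. Sun and K.-C. Toh. A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block. arXiv:1410.7933, 2014.

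\bibitem{LMZ} T. Lin, S. Ma and S. Zhang. On the sublinear convergence rate of multi-block ADMM. arXiv:1408.4265, 2014. Numbering as in the version of June 29, 2015.

\bibitem{LMZlinear} T. Lin, S. Ma and S. Zhang. On the global linear convergence of the ADMM with multi-block variables. arXiv:1408.4266, 2014. Numbering as in the version of May 21, 2015.

\bibitem{LMZcomplexity} T. Lin, S. Ma and S. Zhang. Iteration complexity analysis of multi-block ADMM for a family of convex minimization without strong convexity. arXiv:1504.03087, 2015.

\bibitem{LY} H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. \emph{SIAM J. Optim.}, 23:475--507, 2013.

\bibitem{TY} M. Tao and X. Yuan. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. arXiv:1609.07221, 2016.

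\end{thebibliography}

\end{document}
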